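# Convergence of a Markov Chain from its Eigenvalues Alone

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a formula for the total variation distance to equilibrium of any finite irreducible Markov chain in terms of the roots of its characteristic polynomial. It is asymptotically exact at times large compared with $T\log T$, where $T$ is the hitting time of large sets, and this threshold is optimal.

## I) Description of the chain; statement of the results.

Let $P$ be an irreducible stochastic matrix on a finite set $E$ with at least two points, $X_t$ the associated chain and $\pi$ its invariant law. Neither reversibility nor aperiodicity is assumed. Convergence is measured by

$$(1)\qquad d(t)=\max_x\|P^t(x,\cdot)-\pi\|,\qquad\text{where }\|\mu\|=\tfrac12\sum_y|\mu(y)|.$$

B. Delyon [1] treats simulated annealing in two steps. First, the Metropolis matrix is similar to a symmetric one, so its eigenvalues govern convergence. Second, the eigenvalues are estimated from

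$$(2)\qquad \det(\lambda I-P)=\sum_{i\ge1}\sigma_i(\lambda-1)^i,\qquad K:=\frac{\sigma_2}{\sigma_1}=\sum_{\lambda\ne1}\frac1{1-\lambda},$$

where $\sigma_i$ is the weight of the spanning forests with $i$ roots. (Eigenvalues are always counted with algebraic multiplicity.) He notes in passing that the second step has a meaning for any chain. The first does not: a chain on $n$ points with polynomial $\lambda^{n-1}(\lambda-1)$ may converge in one step, or need of order $n$ steps ([2], example 2.4). We therefore ask:

> From which time on does the characteristic polynomial of a general chain determine $d(t)$, and by what formula?

For general chains, D. Jerison [2] bounds the mixing time by means of the second eigenvalue, losing a factor at least $|E|$. Other results replace eigenvalues by singular values [3], [4], [5]. For lazy reversible chains, the mixing time has the order of

$$(3)\qquad T=\max\{\mathbf E_x\tau_A:\ x\in E,\ \pi(A)\ge\tfrac12\},\qquad \tau_A=\min\{t\ge0:X_t\in A\},$$

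but in general it can be much larger [6], [7], [8]. All these results are inequalities. The exact formulas that we know need a special structure, such as birth and death chains [9], or need reversibility and the eigenvectors [10].

**Notations:** $C$, $c$ and the constants in $O(\cdot)$ are absolute and positive. Note that $T\ge1$. We put

$$p_t(x,y)=\frac{P^t(x,y)}{\pi(y)},\qquad \langle F\rangle=\sum_{x,y}\pi(x)\pi(y)F(x,y),\qquad \operatorname{Av}f=\frac1L\sum_{s=t}^{t+L-1}f(s),$$

and call $\{t,\dots,t+L-1\}$ the window. Finally, let

$$\Lambda(s)=\sum_{\lambda\ne1,\ |\lambda|^s\ge1/s}\lambda^s .$$

This real number is the power sum of the non-trivial eigenvalues with its small terms deleted.

**Theorem 1:** *Let $t\ge1$ and $L\ge2$ be integers such that*

$$\varepsilon:=\sqrt{T/L}+\sqrt{L\log L/t}\le\tfrac1{10}.$$

*Then*

$$(4)\qquad \Big|\,d(t)-\frac1{2L}\sum_{s=t}^{t+L-1}|\Lambda(s)|\,\Big|\le C\varepsilon .$$

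*Moreover, for every 1-Lipschitz function $\varphi:\mathbb R\to\mathbb R$,*

$$(5)\qquad \big|\langle\varphi(p_t)\rangle-\operatorname{Av}\varphi(1+\Lambda)\big|\le C\varepsilon .$$

*The same holds for the jump process with generator $P-I$, with $e^{\lambda-1}$ in place of $\lambda$ and $6T$ in place of $T$.*

By (5), the eigenvalues give the whole distribution of the density $p_t$. Neither $|E|$ nor $\min\pi$ appears in the error.

Put $t_{\rm mix}=\min\{t:d(t)\le1/4\}$ and $\lambda_*=\max_{\lambda\ne1}|\lambda|$.

**Corollary:** *(a) If two irreducible chains have the same characteristic polynomial, and both have hitting time (3) at most $T$, then their distances satisfy*

$$|d(t)-d'(t)|\le C\,(T\log t/t)^{1/4}\qquad(t\ge2).$$

*(b) $T/4\le t_{\rm mix}\le C\big(T+\frac1{1-\lambda_*}\big)\log 2T$.*

The threshold $T\log T$ cannot be lowered, whatever function of the eigenvalues is used.

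**Theorem 2:** *For every large $n$ there are two irreducible chains with the same characteristic polynomial, both with $T\le Cn$, such that*

$$d(t)\ge1-2n^{-1/2}\quad\text{for }t\le cn\log n,\qquad\qquad d'(t)\le e^{-ct/n}\quad\text{for all }t.$$

One always has $T\le2K$ (section VI). If time is measured by the ratio $K$ of [1], the logarithm disappears and the error term itself depends only on the polynomial.

**Theorem 3:** *For all integers $t\ge1$ and $L\ge K$,*

$$d(t+L)-C(K/L)^{1/3}\ \le\ \frac1{2L}\sum_{s=t}^{t+L-1}\Big|\sum_{\lambda\ne1}\lambda^s\Big|\ \le\ d(t)+C(K/L)^{1/3}.$$

The example of [2] above has $K=n-1$, so this time scale is also optimal.

**Remark:** Any sequence of chains with finite mixing times has a subsequence of one of two kinds. Either $t_{\rm mix}=O(T\log2T)$, and hitting times give $t_{\rm mix}$ within a logarithm. Or $t_{\rm mix}/(T\log 2T)\to\infty$, and the eigenvalues give the entire limit profile on the scale $t_{\rm mix}$, including the presence or absence of cutoff. Lazy reversible chains are of the first kind. The lazy biased walk on a cycle is of the second; see [11] for other chains whose relaxation time far exceeds $K$. Our results concern a fixed matrix, that is, a fixed temperature in the setting of [1].

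The idea of the proof is that $\operatorname{tr}P^s=\mathbf E\,p_{s-r}(X_r,X_0)$ for the stationary chain. When $r$ is random and large compared with $T$, the points $X_r$ and $X_0$ are nearly independent. We show that $p_{s-r}(X_r,X_0)$ is nevertheless nearly a deterministic function of $s$. A determinant then identifies this function as $1+\Lambda(s)$.

## II) Some properties of the powers of P.

The first lemma is a form of the known relation between hitting times and time averages [6], [7].

**Lemma 1:** *For all $x$, $j\ge0$ and $k\ge1$,*

$$\Big\|\frac1k\sum_{s=j}^{j+k-1}P^s(x,\cdot)-\pi\Big\|\le \frac Tk .$$

*Every eigenvalue $\lambda\ne1$ satisfies $|1-\lambda|\ge1/T$.*

**Proof:** Let $u$ be real, let $a$ be a median of $u$ under $\pi$, and put $g=(I-P)u$. Then $\min g\le0\le\max g$. For any hitting time $\tau$,

$$u(x)=\mathbf E_x\Big[u(X_\tau)+\sum_{s<\tau}g(X_s)\Big].$$

Using the sets $\{u\le a\}$ and $\{u\ge a\}$, we get $a+T\min g\le u\le a+T\max g$. Hence $\operatorname{osc}u\le T\operatorname{osc}g$, where $\operatorname{osc}=\max-\min$.

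For the first assertion, solve $(I-P)u=g$ with $g=1_A-\pi(A)$, and note that $\sum_{s=j}^{j+k-1}P^sg=P^ju-P^{j+k}u$. For the second, apply the inequality to $u=\operatorname{Re}(\zeta f)$, where $Pf=\lambda f$ and $|\zeta|=1$. Maximizing over $\zeta$ gives $\operatorname{diam}f(E)\le T|1-\lambda|\operatorname{diam}f(E)$. ∎

Until the end of section IV A, fix $t,L,\varepsilon$ as in theorem 1 and put $m=\lceil\sqrt{TL}\,\rceil$. We have $L\ge100T$ and $t\ge100L\log L$. Consequently

$$(6)\qquad T/m\le\varepsilon,\qquad m/L\le2\varepsilon,\qquad\text{and}\qquad e^{-s/(2m)}<1/s\le\varepsilon/m\quad\text{for } s\ge t/2 .$$

In the manner of Doeblin, we split off the part of the averaged matrix which is dominated by $\pi$. Let $A=\frac1m\sum_{r=1}^mP^r$. For $1\le r\le m$, put

$$N_r(x,y)=\frac{P^r(x,y)}m\,\min\Big(1,\frac{\pi(y)}{A(x,y)}\Big),\qquad B_r=\frac{P^r}m-N_r,\qquad N=\sum_rN_r,$$

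with $N_r(x,y)=0$ if $A(x,y)=0$. These matrices are non-negative, and $N(x,y)=\min(A(x,y),\pi(y))$. By lemma 1,

$$(7)\qquad N(x,y)\le\pi(y),\qquad \sum_{r,y}B_r(x,y)=1-\sum_yN(x,y)\le\varepsilon .$$

**Lemma 2:** *Put $\bar d(s)=\frac12\langle|p_s-1|\rangle$. For $s\ge m$,*

$$\langle(p_s-m)^+\rangle\le\varepsilon,\qquad \bar d(s)\le d(s)\le\bar d(s-m)+\varepsilon .$$

**Proof:** Write $P^s=\sum_rN_rP^{s-r}+\sum_rB_rP^{s-r}$. By (7), the first sum has entries at most $m\pi(y)$ and the second has row sums at most $\varepsilon$. This gives the first bound.

The quantity $d_x(s)=\|P^s(x,\cdot)-\pi\|$ lies in $[0,1]$, is non-increasing in $s$, and has $\pi$-mean $\bar d(s)$. By convexity, $d_x(s)\le\sum_yP^r(x,y)d_y(s-m)$ for $1\le r\le m$. Average over $r$ and use lemma 1. ∎

Next we show that the density changes little when one of its arguments moves along the chain and the time is adjusted accordingly. The argument is a truncated version of the entropy method for random walks [12], [13].

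**Lemma 3:** *Let $X$ be stationary and let $Y$ be independent of $X$ with law $\pi$. For $s\ge t/2$ and $0\le r\le L$,*

$$(8)\qquad \mathbf E|p_{s+r}(X_0,Y)-p_s(X_r,Y)|\le7\varepsilon,\qquad \mathbf E|p_{s+r}(Y,X_r)-p_s(Y,X_0)|\le7\varepsilon .$$

*In particular, $|\langle\varphi(p_{s+r})\rangle-\langle\varphi(p_s)\rangle|\le7\varepsilon$ if $\varphi$ is 1-Lipschitz.*

**Proof:** Fix $r$ and let $e(s)$ be either expectation in (8). The first is the mean $\ell^1$ norm of $(P^r(X_0,\cdot)-\delta_{X_r})P^s$. The second has the same form for the time reversal of $P$, whose density is $p_s(y,x)$. So $e$ is non-increasing.

In both cases $e(j)=\mathbf E|U-V|$, where $U$ and $V$ have the laws of $p_j$ and $p_{j+r}$ under $\pi\otimes\pi$, and $V$ is a conditional expectation of $U$. One conditions on $(X_0,Y)$ in the first case and on $(X_r,Y)$ in the second.

Write $\bar u=\min(u,m)$ and put

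$$\Phi(u)=\int_0^u\log(1+\bar w)\,dw,\qquad h(j)=\langle\Phi(p_j)\rangle\in[0,\log(1+m)].$$

Since $\Phi''(w)=1/(1+w)$ on $(0,m)$ and $\Phi''=0$ beyond, Taylor's formula gives

$$\Phi(u)-\Phi(v)-\Phi'(v)(u-v)\ge\frac{(\bar u-\bar v)^2}{2(1+u+v)}\qquad(u,v\ge0).$$

At $(U,V)$ the left side has mean $h(j)-h(j+r)$, and $\mathbf EU=\mathbf EV=1$. The Cauchy–Schwarz inequality and lemma 2 give, for $j\ge m$,

$$e(j)\le2\varepsilon+\mathbf E|\bar U-\bar V|\le2\varepsilon+\sqrt{6\,(h(j)-h(j+r))}.$$

The differences $h(j)-h(j+r)$ are non-negative and their sum over $j$ is at most $r\log(1+m)\le L\log L$. There are at least $t/4$ integers $j$ in $[m,s]$, so one of them has $h(j)-h(j+r)\le4\varepsilon^2$. For this $j$, $e(s)\le e(j)\le7\varepsilon$. ∎

## III) Estimation of the eigenvalues close to the unit circle.

The trace of $P^s$ may be dominated by states of negligible mass. We use instead the smaller quantity

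$$\Theta(s)=\sum_{r=1}^m\operatorname{tr}(N_rP^{s-r}).$$

Our aim in this section is to compare it with the eigenvalues.

**Theorem 4:**

*(a) At most $Cm$ eigenvalues satisfy $|\lambda|\ge e^{-3/(4m)}$.*

*(b) $1+\Lambda(s)\ge(1-3\varepsilon)\Theta(s)-C\varepsilon$ for $s$ in the window.*

*(c) $\operatorname{Av}\Lambda\le C\varepsilon$.*

The proof imitates the explicit formulas of prime number theory. We recall the classical lemmas of Jensen and Landau ([14], lemmas 6.1 and 6.3).

**Theorem 5:** *Let $G$ be holomorphic near the disc $|u-u_0|\le2$, with $G(u_0)\ne0$ and $|G|\le e^H|G(u_0)|$ on this disc. Then $G$ has $O(H)$ zeros $u_j$ with $|u_j-u_0|\le1.9$, and*

$$\frac{G'}G(u)=\sum_j\frac1{u-u_j}+O(H)\qquad\text{for }|u-u_0|\le1.85 .$$

**Proof of theorem 4:** Put

$$N(z)=\sum_rz^rN_r,\qquad B(z)=\sum_rz^rB_r,\qquad A(z)=N(z)+B(z)=a(zP),$$

where $a(w)=(w+\dots+w^m)/m$. We have

$$1-a(w)=(1-w)\,b(w),\qquad b(w)=\sum_{j=0}^{m-1}(1-j/m)w^j.$$

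By the Eneström–Kakeya theorem, the roots of $b$ have modulus at least the smallest ratio of a coefficient to the next one. This ratio is $m/(m-1)>e^{1/m}$.

*A bounded determinant.* Let $|z|\le e^{1/m}$. By (7), the absolute row sums of $B(z)$ are at most $e/10<1/2$. So $M(z)=(I-B(z))^{-1}N(z)$ is defined, and $|M(z)(x,y)|\le6\pi(y)$. Put

$$(9)\qquad \Delta(z)=\det(I-M(z))=\frac{\det(I-A(z))}{\det(I-B(z))}=\frac{\prod_\lambda(1-\lambda z)\,b(\lambda z)}{\det(I-B(z))}.$$

The zeros of $\Delta$ in this disc are exactly the numbers $1/\lambda$ which lie in it, with their multiplicities.

Let $\mu_i$ be the eigenvalues of $M(z)$. Then $|\sum\mu_i|\le6$. Schur's inequality, applied to $DM(z)D^{-1}$ with $D=\operatorname{diag}(\pi^{1/2})$, gives

$$\sum|\mu_i|^2\le\sum_{x,y}\frac{\pi(x)}{\pi(y)}|M(z)(x,y)|^2\le36 .$$

Since $|1-\mu|^2\le\exp(-2\operatorname{Re}\mu+|\mu|^2)$, we obtain $|\Delta(z)|\le e^{24}$.

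If $|z|=e^{-1/m}$, the absolute row sums of $N(z)$ and $B(z)$ are at most $a(e^{-1/m})\le1-e^{-1}$ and $1/10$ respectively. Hence $|\mu_i|\le3/4$, and $\log|1-\mu_i|\ge-\operatorname{Re}\mu_i-2|\mu_i|^2$. Thus $|\Delta(z)|\ge e^{-78}$ on this circle.

*Location of the zeros.* Apply theorem 5 to $G(u)=\Delta(e^{u/m})$, with $H=102$ and $u_0=-1+ik$, $k\in\mathbb Z$. The rectangle

$$R_k=\{0\le\operatorname{Re}u\le\tfrac34,\ |\operatorname{Im}u-k|\le\tfrac12\}$$

lies within distance $1.85$ of $u_0$. It therefore contains $O(1)$ zeros. Since $1/|u|$ is locally integrable in the plane, we also have $\iint_{R_k}|G'/G|\le C$.

An eigenvalue as in (a) gives a zero $u=-m\log\lambda$ (principal value) in some $R_k$ with $|k|\le4m$. This proves (a). For such an eigenvalue $|1-\lambda|\ge c|k|/m$, and lemma 1 gives $|1-\lambda|\ge1/m$ if $\lambda\neq1$. Hence

$$(10)\qquad \sum_{\lambda\ne1,\ |\lambda|\ge e^{-3/(4m)}}|1-\lambda|^{-2}\le Cm^2 .$$

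*The explicit formula.* Define $W(s)$ by $-z\Delta'(z)/\Delta(z)=\sum_{s\ge1}W(s)z^s$ near $0$. By Fubini's theorem, there is $\alpha\in[\frac12,\frac34]$ such that $|G'/G|$ has mean at most $C$ over one period of the line $\operatorname{Re}u=\alpha$. So $|z\Delta'/\Delta|$ has mean at most $Cm$ on the circle $|z|=e^{\alpha/m}$, which contains no zero. The residue theorem on this circle gives

$$(11)\qquad W(s)=\sum_{|\lambda|>e^{-\alpha/m}}\lambda^s+O(me^{-s/(2m)}).$$

Let $s\ge t/2$. By (6), the error in (11) is $O(\varepsilon)$, and every term of $1+\Lambda(s)$ appears in the sum. The other terms number at most $Cm$ and have modulus less than $1/s$. Thus

$$(12)\qquad W(s)=1+\Lambda(s)+O(\varepsilon).$$

*Proof of (b).* By (9),

$$\sum_sW(s)z^s=\operatorname{tr}\big[zA'(z)(I-A(z))^{-1}\big]-\operatorname{tr}\big[zB'(z)(I-B(z))^{-1}\big].$$

Coefficient by coefficient and entry by entry, $0\le B'(z)\le A'(z)$ and $A(z)^k-B(z)^k\ge A(z)^{k-1}N(z)$. So $W(s)$ is at least the coefficient of $z^s$ in

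$$\operatorname{tr}\big[zA'(z)(I-A(z))^{-1}N(z)\big].$$

In particular $W(s)\ge0$. Now $wa'(w)/(1-a(w))=\sum_{j\ge1}g_jw^j$, where $g_j$ is the sum of $w^{-j}$ over the roots $w$ of $1-a$. By the bound on the roots of $b$, $g_j\ge1-me^{-j/m}$. For $s$ in the window, (6) gives

$$W(s)\ge\sum_rg_{s-r}\operatorname{tr}(P^{s-r}N_r)\ge(1-3\varepsilon)\Theta(s).$$

With (12), this proves (b).

*Proof of (c).* Define non-negative weights $\psi(s)$ by

$$\sum_s\psi(s)w^s=\frac1m\Big(\sum_{i=0}^{m-1}w^i\Big)\Big(\sum_{j=t-m}^{t+L-1}w^j\Big).$$

They equal $1$ on the window and have total mass $L+m$. For $|\lambda|\le1$, $\lambda\ne1$, they satisfy $|\sum\psi(s)\lambda^s|\le4/(m|1-\lambda|^2)$. Since $W\ge0$, (10) and (11) give

$$L\operatorname{Av}W\le\sum_s\psi(s)W(s)\le(L+m)(1+C\varepsilon)+Cm .$$

By (6) and (12), this proves (c). ∎

## IV) Proof of theorem 1.

### A) Discrete case:

Call a triple $\omega=(x,r,y)$ with $x,y\in E$ and $0\le r\le m$ a *segment*. Put $N_0=0$ and

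$$\nu(\omega)=\pi(x)N_r(x,y),\qquad Z_\omega(s)=p_{s-r}(y,x).$$

Then $\Theta=\sum_\omega\nu(\omega)Z_\omega$. By (7), the total mass $|\nu|$ lies in $[1-\varepsilon,1]$, and the $(x,y)$-marginal of $\nu$ is at most $\pi\otimes\pi$.

Any positive measure $\mu$ on segments whose $(x,y)$-marginal is at most $\pi\otimes\pi$ satisfies

$$(13)\qquad \sum_\omega\mu(\omega)\operatorname{Av}Z_\omega\le2|\mu|+\varepsilon .$$

Indeed, let $q$ be the mean of $p_s$ over $t-m\le s<t+L$. Then $\operatorname{Av}Z_\omega\le\frac{L+m}L\big(1+(q(y,x)-1)^+\big)$, and $\langle(q-1)^+\rangle\le T/(L+m)$ by lemma 1. In particular $\operatorname{Av}\Theta\le3$.

**Lemma 4:** $\quad\sum_\omega\nu(\omega)\operatorname{Av}|Z_\omega-\Theta|\le C\varepsilon$.

**Proof:** Consider first two consecutive segments $\omega=(x,r,y)$ and $\omega'=(y,r',z)$, with weight $\nu_2=\pi(x)N_r(x,y)N_{r'}(y,z)$. Compare both $Z_\omega(s)$ and $Z_{\omega'}(s)$ with $p_j(z,x)$, where $j=s-r-r'$. This gives

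$$\operatorname{Av}|Z_\omega-Z_{\omega'}|\le\frac1L\sum_{j=t-2m}^{t+L-1}\Big(|p_{j+r'}(y,x)-p_j(z,x)|+|p_{j+r}(z,y)-p_j(z,x)|\Big).$$

The range of $j$ has been enlarged so that it depends on neither $r$ nor $r'$.

The first term does not involve $r$. By (7), $\sum_r\nu_2\le\pi(x)\pi(y)P^{r'}(y,z)/m$, so its integral is at most $7\varepsilon$ by the first inequality of (8). The second term does not involve $r'$. Since $\sum_{r'}\nu_2\le\pi(x)P^r(x,y)\pi(z)/m$, the second inequality of (8) applies to it. As $L+2m\le2L$,

$$(14)\qquad \sum\nu_2\operatorname{Av}|Z_\omega-Z_{\omega'}|\le28\varepsilon .$$

Now add a third segment $\omega''=(z,r'',w)$, with total weight $\nu_3=\nu_2\,N_{r''}(z,w)$. By (7), the marginals of $\nu_3$ on $(\omega,\omega')$ and on $(\omega',\omega'')$ are at most $\nu_2$. So (14) gives $\sum\nu_3\operatorname{Av}|Z_\omega-Z_{\omega''}|\le56\varepsilon$.

The marginal of $\nu_3$ on $(\omega,\omega'')$ is

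$$\nu(\omega)\nu(\omega'')\,N(y,z)/\pi(z)\ \le\ \nu(\omega)\nu(\omega''),$$

and it has mass at least $1-3\varepsilon$. The remaining part of $\nu\otimes\nu$ has mass at most $3\varepsilon$, and its two marginals are at most $\nu$. On that part, bound $|Z_\omega-Z_{\omega''}|$ by $Z_\omega+Z_{\omega''}$ and use (13). We obtain

$$\sum\nu(\omega)\nu(\omega'')\operatorname{Av}|Z_\omega-Z_{\omega''}|\le70\varepsilon .$$

Moving the sum over $\omega''$ inside the absolute value gives $\sum\nu(\omega)\operatorname{Av}\big||\nu|Z_\omega-\Theta\big|\le70\varepsilon$. Replacing $|\nu|$ by $1$ costs at most $3\varepsilon$. ∎

Let $\varphi$ be 1-Lipschitz. We may assume $\varphi(0)=0$, so that $|\varphi(u)|\le|u|$. Writing $\approx$ for equality up to $O(\varepsilon)$, we have

$$(15)\qquad \langle\varphi(p_t)\rangle\approx\operatorname{Av}\langle\varphi(p_s)\rangle\approx\sum_\omega\nu(\omega)\operatorname{Av}\varphi(p_s(y,x))\approx\sum_\omega\nu(\omega)\operatorname{Av}\varphi(Z_\omega)\approx\operatorname{Av}\varphi(\Theta).$$

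The four steps are justified as follows.

1. The first is lemma 3.
2. The second is (13) for the measure $\pi(x)(\pi(y)-N(x,y))$ placed at $r=0$. Its mass is at most $\varepsilon$.
3. In the third, the shift by $r$ affects only the $2m$ times in $[t-m,t)\cup[t+L-m,t+L)$. Each contributes at most $\langle p_s\rangle/L=1/L$.
4. The last follows from lemma 4, $|\nu|\ge1-\varepsilon$ and $\operatorname{Av}\Theta\le3$.

Taking $\varphi(u)=u$ in (15) gives $\operatorname{Av}\Theta=1+O(\varepsilon)$. The function $1+\Lambda-(1-3\varepsilon)\Theta+C\varepsilon$ is non-negative on the window by theorem 4(b), and its average is $O(\varepsilon)$ by theorem 4(c). Therefore

$$\operatorname{Av}|1+\Lambda-\Theta|\le C\varepsilon .$$

With (15), this proves (5).

Lemmas 2 and 3 give $d(t)=\bar d(t)+O(\varepsilon)$. So (4) follows from (5) with $\varphi(u)=|u-1|/2$.

### B) Continuous case:

Apply part A to the matrix $e^{P-I}$. It suffices to show that its hitting time (3) is at most $6T$. From any point, the jump process reaches a given set of mass at least $1/2$ in mean time at most $T$. With probability at least $1/e$, it then makes no jump before the next integer time. Repeating the attempt gives the bound $e(T+1)\le6T$. ∎

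### C) The corollary:

For (a), put $\delta=(T\log t/t)^{1/4}$. We may assume $\delta\le1/30$. The choice $L=\lceil\sqrt{Tt/\log t}\,\rceil$ gives $\varepsilon\le3\delta$ for both chains, and they have the same function $\Lambda$.

For (b), a set of mass at least $1/2$ is occupied after $t_{\rm mix}$ steps with probability at least $1/4$, from any starting point. So $T\le4t_{\rm mix}$. Conversely, take $L=\lceil C_1T\rceil$ and $t\ge C_2T\log2T$, with constants such that the error in (4) is at most $1/8$. By theorem 4(a) and (6), $\Lambda(s)$ has $O(T)$ terms in the window. Hence $d(t)\le\frac18+CT\lambda_*^t$, which gives the upper bound. ∎

## V) Proof of theorem 2.

We need the following case of a theorem of M. Boyle and D. Handelman [15].

**Theorem 6:** *Consider a finite list of non-zero complex numbers which is closed under conjugation. Suppose that one entry is positive and strictly larger than the modulus of every other, and that all power sums of the list are positive. Then it is the list of non-zero eigenvalues of a primitive non-negative matrix.*

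### A) A slow chain without slow eigenvalues:

Take $r_1,\dots,r_k\in\{n,\dots,2n-1\}$, to be chosen below, and let $R=r_i$ with $i$ uniform. Let $Q$ be the chain on $\{0,\dots,\max r_i-1\}$ which goes from $x\ge1$ to $x-1$, and from $0$ to $R-1$. Its invariant law is $\pi(x)=\mathbf P(R>x)/\mathbf ER\le1/n$. Its non-zero eigenvalues satisfy $\mathbf E\lambda^{-R}=1$.

Let $\pi(A)\ge1/3$ and $a=\min A$. Since $\pi(A)\le2\mathbf P(R>a)$, each excursion from $0$ visits $a$ with probability at least $1/6$. So $A$ is hit in mean time at most $14n$. By lemma 1, $|1-\lambda|\ge1/(14n)$ for every eigenvalue $\lambda\neq1$.

There is an absolute $b>0$ such that, for all principal arguments $\omega$ with $|\omega|\ge1/(28n)$,

$$\Big|\frac1n\sum_{r=n}^{2n-1}e^{i\omega r}\Big|=\frac{|\sin(n\omega/2)|}{n|\sin(\omega/2)|}\le1-3b .$$

Draw the $r_i$ independently and uniformly. For each such $\omega$, Hoeffding's inequality shows that $\frac1k\sum_i\cos(\omega r_i)>1-2b$ with probability at most $e^{-kb^2/2}$. This function of $\omega$ is $2n$-Lipschitz, so it suffices to control it on a grid of $O(n)$ points. With $k=\lceil C_0\log n\rceil$, we can therefore fix the $r_i$ so that $\mathbf E\cos(\omega R)\le1-b$ for all these $\omega$.

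Let $\lambda=e^{-\kappa+i\omega}\ne1$ be an eigenvalue. Since $|1-\lambda|\le\kappa+|\omega|$, either $\kappa\ge1/(28n)$ or $|\omega|\ge1/(28n)$. In the second case,

$$1=\mathbf E\,e^{\kappa R}\cos(\omega R)\le1-b+(e^{2n\kappa}-1).$$

In both cases $|\lambda|\le\rho^2$, where $\rho=e^{-c_1/n}$ and $c_1>0$ is absolute.

Start the chain at $0$. Then $t+X_t$ is a sum of at most $j=\lceil t/n\rceil$ of the numbers $r_i$. So $X_t$ takes at most $\binom{k+j}j\le(e(k+j)/j)^j$ values. For $t=\lfloor cn\log n\rfloor$, with $c$ small and $n$ large, this is at most $\sqrt n$. Hence $d(t)\ge1-n^{-1/2}$ up to this time.

### B) A fast chain with the same polynomial:

Divide the eigenvalues of $Q$ other than $0$ and $1$ into groups, each a real number or a conjugate pair. Adjoin $\rho,\rho^2,\rho^2$ to each group. Theorem 6 gives a primitive matrix with these non-zero eigenvalues. After conjugation by the diagonal matrix of its Perron eigenvector, its row sums equal $\rho$.

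Let $Q'$ consist of these blocks and one absorbing state, which receives the missing mass $1-\rho$ of each row. Enlarge $Q$ by three states for each group. These stay put with probabilities $\rho,\rho^2,\rho^2$ respectively, and otherwise jump to $0$.

The two matrices now have the same non-zero eigenvalues. Make their sizes equal by adding states which jump at once to $0$, or to the absorbing state. Their characteristic polynomials then coincide. In both chains, sets of mass at least $1/3$ are hit in mean time $O(n)$. Any two rows of $Q'^{\,t}$ are at distance at most $\rho^t$.

Finally, replace $Q$ and $Q'$ by $(1-\delta)Q+\delta U$ and $(1-\delta)Q'+\delta U$, where all rows of $U$ are uniform. The new chains are irreducible. Since $U$ vanishes on functions modulo constants, all eigenvalues other than $1$ are multiplied by $1-\delta$, so the polynomials remain equal. Differences of rows of the $t$-th power are multiplied by $(1-\delta)^t$, so $d'(t)\le\rho^t$.

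The invariant laws, the finitely many powers concerned and the hitting times above are continuous at $\delta=0$. For small $\delta$, a set of new mass at least $1/2$ has old mass at least $1/3$. The remaining assertions follow. ∎

## VI) Proof of theorem 3.

Put $h_y(x)=\mathbf E_x\tau_{\{y\}}$ and $H_y=\sum_x\pi(x)h_y(x)$. Kemeny's identity [16] states that $\sum_y\pi(y)h_y(x)=K$ for every $x$. It gives $K\ge\pi(A)\mathbf E_x\tau_A$, hence $1\le T\le2K$. It also gives $\sum\pi(y)H_y=K$ and, by the triangle inequality for hitting times, $h_y\le K+H_y$.

Since $(I-P)h_y=1-1_{\{y\}}/\pi(y)$, summing over any interval of non-negative times yields

$$(16)\qquad \Big|\sum_s(p_s(x,y)-1)\Big|\le K+H_y,\qquad\text{hence}\qquad\Big|\sum_s(\operatorname{tr}P^s-1)\Big|\le2K .$$

Choose $o$ with $H_o\le K$. Let $R$ be the return time to $o$, $f$ its law and $\mu=1/\pi(o)$ its mean. We have $\mathbf P_\pi(\tau_{\{o\}}=r)=\mathbf P(R>r)/\mu$, so

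$$\mu\le\mathbf ER^2/\mu=2H_o+1\le4K.$$

Put $u(s)=p_s(o,o)$ for $s\ge0$ and $u(s)=0$ for $s<0$. Then $u=\mu\sum_{i\ge0}f^{*i}$. Let $U=\operatorname{Av}(1-u)^+$. By (16), $U=\frac12\operatorname{Av}|u-1|+O(K/L)$.

### A) Comparison of u with the distance:

For each $y$, $b_y(r)=\mathbf P_o(X_r=y,R>r)/(\mu\pi(y))$ is a probability on $r\ge0$. The mixture $\sum_y\pi(y)b_y$ has mean $H_o$. Decomposing at the first and last visits to $o$ gives

$$p_s(x,y)\ge\sum_{i,r}\mathbf P_x(\tau_{\{o\}}=i)\,b_y(r)\,u(s-i-r).$$

By convexity,

$$\|P^s(x,\cdot)-\pi\|=\sum_y\pi(y)(1-p_s(x,y))^+\le\mathbf E(1-u(s-V))^+,$$

where $V\ge0$ has mean at most $3K$ and its law does not depend on $s$. Averaging over the window gives $d(t+L)\le U+3K/L$.

Conversely, let $S$ be the set of times in the window at which $u<1$, and put $g(y)=\frac1L\sum_{s\in S}p_{s-t}(y,o)$. By (16), $0\le g\le1+2K/L$. Hence

$$U=\sum_y\big(\pi(y)-P^t(o,y)\big)g(y)\le d(t)+2K/L .$$

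### B) Comparison of u with the trace:

Count the closed paths of length $s$ which visit $o$ according to the length $r$ of the excursion containing the time origin. The origin has $r$ possible positions in this excursion, so

$$\operatorname{tr}P^s\ge(\hat f*u)(s),\qquad\text{where }\hat f(r)=rf(r)/\mu .$$

For $j\ge1$ we have $u\ge f^{*(j-1)}*u$ and $u=\mu\sum_{i<j}f^{*i}+f^{*j}*u$. Therefore

$$u(s)-\operatorname{tr}P^s\le\mu\sum_{i<j}f^{*i}(s)+\big((f^{*j}-\hat f*f^{*(j-1)})*u\big)(s).$$

By exchangeability, $(\hat f*f^{*(j-1)})(r)=\frac r{j\mu}f^{*j}(r)$. So the difference of the two laws has $\ell^1$ norm at most $\sqrt{\mathbf ER^2/(j\mu^2)}\le\sqrt{4K/(j\mu)}$. By (16), the sum of $u$ over any $L$ consecutive times is at most $3L$. Thus

$$\operatorname{Av}(u-\operatorname{tr}P^s)^+\le j\mu/L+3\sqrt{4K/(j\mu)}.$$

With $j=\lceil K^{1/3}L^{2/3}/\mu\rceil$, the right side is $O((K/L)^{1/3})$. By (16), both $u$ and $\operatorname{tr}P^s$ have average $1+O(K/L)$. Hence $\operatorname{Av}|u-\operatorname{tr}P^s|=O((K/L)^{1/3})$, and

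$$\tfrac12\operatorname{Av}|\operatorname{tr}P^s-1|=U+O\big((K/L)^{1/3}\big).$$

Together with part A, this proves theorem 3. ∎
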